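\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Rch}{\mathcal R}
\newcommand{\TA}{\mathcal T_A}
\newcommand{\TC}{\mathcal T_C}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sign}}

\title{Separate Actor and Critic Targets: All Soft Gains Converge,\\ but Only Compatible Copy Schedules Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many reinforcement-learning methods select the next action with one lagged copy of the action values and evaluate it with another. We determine when this recursion converges on every finite discounted Markov decision process under every fixed sampling distribution. With periodic hard copies, it does so if and only if the two targets are copied at the same times, or the critic is copied at evenly spaced times that include all copy times of the actor. Every other pair of periodic schedules admits a persistent oscillation, however small the bound on the learning rates. With soft averaging, the recursion converges geometrically for every pair of gains and every continuous policy regularizer, and its sampled version converges almost surely along one trajectory. In particular, tabular entropy-regularized natural actor-critic with an averaged target critic needs no separation of time scales.
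\end{abstract}

\section{Introduction}

Target networks are updated either by periodic copying~\cite{mnih} or by soft averaging~\cite{ddpg}. Lee~\cite{lee} gave a common analysis of both rules for linear Q-learning: if the switching family of projected value iteration has joint spectral radius (JSR) below one, then long periods and small gains both give exact convergence. In that analysis, one target both selects and evaluates the next action. This is what makes the error a switched \emph{linear} system.

Many algorithms separate the two roles. Double DQN selects with the online network and evaluates with the target~\cite{ddqn}. Modified policy iteration holds the policy fixed while the values move~\cite{ps}. Actor-critic methods use a policy and a target critic with different lags~\cite{ddpg,td3,sac}. We study the tabular recursion with an actor target, which selects, and a critic target, which evaluates. Its error is a switched \emph{affine} system. The linear part is stable under arbitrary switching, so the JSR does not decide convergence.

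Our first result classifies all pairs of periodic copy schedules. Convergence holds on every Markov decision process (MDP) exactly when the schedules coincide, or when the critic schedule is evenly spaced and contains the actor schedule. For ordinary periods, the critic period must divide the actor period. Thus Double DQN can fail for every period $m\ge2$. Delayed policy updates are safe with an evenly spaced critic schedule and can fail with any uneven periodic one. These failures need no noise, function approximation, or ties, and they occur under any positive bound on the learning rates.

Our second result is that soft targets have no such restriction. Any two gains give geometric convergence, for both update orderings considered in~\cite{lee}. With entropy regularization, averaging the actor target is precisely a natural policy gradient step. The theorem therefore covers natural actor-critic over the full range of actor, critic, and target step-sizes, under any fixed sampling distribution with full support.

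Both results concern how the target rule interacts with unequal sampling rates. Soft averaging commutes with the online update of every state-action pair, and convexity then gives a one-sided comparison with ordinary Q-learning. Under an incompatible hard schedule, two actions can look equal to the actor while the critic assigns them different values. We show that any such discrepancy can be amplified into a self-sustaining oscillation.

\section{Related Works}

The closest work is~\cite{lee}, whose deterministic model and update orderings we adopt; see also~\cite{lee2}. Periodic tabular Q-learning is analyzed in~\cite{leehe,wille}, and target networks with linear features in~\cite{zhang,chen}. These papers do not address different lags for selection and evaluation. Ren et al.~\cite{ren} find nonoptimal fixed points of double Q-learning, but theirs are caused by persistent approximation noise.

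Modified policy iteration goes back to Puterman and Shin~\cite{ps}. Williams and Baird~\cite{wb} showed that asynchronous versions can cycle under a specially chosen order of state updates. Known remedies include monotone initialization~\cite{bt}, uniform updating~\cite{tsitsiklis}, and a modified evaluation operator~\cite{by}. Here the schedule is prescribed in advance, the copies are simultaneous across states, and every state-action pair has a constant rate. The sufficiency half of our classification adapts the classical policy-improvement argument. The necessity half is the main work of the paper.

We use the regularized Bellman operators of~\cite{geist}. The link between mirror-descent policies and averaged action values is developed in~\cite{vieillard}, and Cen et al.~\cite{cen} prove linear convergence of entropy-regularized natural policy gradient with exact evaluation. Liu, Li, and Wei~\cite{llw} study policy mirror descent with temporal-difference evaluation. Classical actor-critic proofs separate the time scales~\cite{kb,bbg}, and the recent analysis of mirror-descent soft actor-critic in~\cite{zv} leaves explicit critic dynamics open. Our comparison for a slow actor is a discounted form of the be-the-leader inequality~\cite{kv}. One step of the counterexample borrows the error argument for monotone numerical schemes~\cite{bs}.

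\section{Preliminaries and Two-Target Setup}

\subsection{Notation}

Throughout, $\|\cdot\|$ is the maximum norm and $x^+$ is the coordinatewise positive part. Vector inequalities are coordinatewise, with scalars read as constant vectors. The letter $C$ denotes a constant that may change between occurrences.

\subsection{Discounted Markov Decision Processes}

Consider a finite MDP with states $s$, actions $u$, transition matrix $P$, rewards $r(s,u,s')$ with mean vector $R$, and discount $\gamma\in(0,1)$. Let $\Omega$ be a continuous function on the action simplex. The choice $\Omega=0$ is the unregularized problem. For a stochastic policy $\pi$, put
\[
V_Q^\pi(s):=\langle\pi(s),Q(s,\cdot)\rangle-\Omega(\pi(s)),\qquad
V_Q(s):=\max_\pi V_Q^\pi(s),
\]
and define $T^\pi Q:=R+\gamma PV_Q^\pi$ and $TQ:=R+\gamma PV_Q$. A maximizing policy is called \emph{greedy}; ties are broken by a fixed rule. The map $T^\pi$ is affine, $T$ is convex, $T^\pi\le T$, and
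\begin{equation}\label{eq:onesided}
TQ-TQ'\le\gamma\|(Q-Q')^+\|.
\end{equation}
The same inequality holds for $T^\pi$. We write $Q^\star$ for the unique fixed point of $T$.

\subsection{The Two-Target Recursion}

Let $d$ be a distribution on state-action pairs and let $D=\operatorname{diag}(d)$. The algorithm stores an online table $Q_k$, an actor target $Q_k^A$, and a critic target $Q_k^C$, all initialized arbitrarily. With $\pi_k$ greedy for $Q_k^A$, the online update is
\begin{equation}\label{eq:online}
Q_{k+1}=Q_k+H(U_k-Q_k),\qquad U_k:=T^{\pi_k}Q_k^C,\qquad H:=\alpha D.
\end{equation}

\begin{assumption}
The \emph{rates} $\alpha d(s,u)$ lie in $(0,1]$. The smallest is denoted by $\eta_{\min}$.
\end{assumption}

Any family of rates in $(0,1]$ has this form, with $\alpha$ equal to their sum. Since $T^{\pi_k}Q_k^A=TQ_k^A$, we have
\begin{equation}\label{eq:sandwich}
TQ_k^A-\gamma\|(Q_k^A-Q_k^C)^+\|\le U_k\le TQ_k^C.
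\end{equation}
The error $U_k-Q^\star$ is a linear contraction of $Q_k^C-Q^\star$ plus the term $T^{\pi_k}Q^\star-Q^\star$. When the two targets agree, the linearization in~\cite{lee} absorbs this term into the switching mode. When they differ, it can sustain an oscillation.

\section{Periodic Hard Targets: A Complete Classification}

Let $\TA,\TC\subset\Z$ be nonempty sets, both invariant under translation by an integer $M\ge1$. For $X\in\{A,C\}$ and $k\ge1$, set $Q_k^X=Q_k$ if $k\in\mathcal T_X$, and $Q_k^X=Q_{k-1}^X$ otherwise.

\subsection{Compatible Schedules}

\begin{definition}
The schedules are \emph{compatible} if $\TA=\TC$, or if $\TC$ is an arithmetic progression and $\TA\subset\TC$.
\end{definition}

\begin{theorem}\label{thm:hard}
Fix an action set with at least two elements and a regularizer $\Omega$.
\begin{enumerate}
\item[(i)] If the schedules are compatible, then $Q_k\to Q^\star$ geometrically for every MDP, all rates, and every initialization.
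\item[(ii)] If they are not compatible, then for every $\eta_0\in(0,1]$ and every $\gamma$ sufficiently close to one, there are an MDP with discount $\gamma$, rates at most $\eta_0$, and a nonempty open set of initializations from which $Q_k$ does not converge. For $\Omega=0$, these trajectories approach a nonconstant periodic orbit without ties, on which suboptimal actions are selected in every period.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app}. For (i), start after both targets have been copied, and let $q_j$ and $\mu_j$ be the online table and the policy at the $j$th critic time. Since $\TA\subset\TC$, the input $U_k$ is constant between critic times. The intermediate iterates therefore lie coordinatewise between $q_j$ and $q_{j+1}$, and
\[
q_{j+1}=(I-G_j)q_j+G_jT^{\mu_j}q_j,\qquad G_j=I-(I-H)^{n_j},
\]
where $n_j$ is the gap between the two copies. Put $\rho_0=1-\eta_{\min}(1-\gamma)$. If $\TA=\TC$, then $T^{\mu_j}q_j=Tq_j$, and each step contracts the error by $\rho_0$.

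Otherwise $G_j=G$ is constant. From $T^{\mu_j}\le T$ we get $\|(q_j-Q^\star)^+\|\le C\rho_0^j$. The policy $\mu_{j+1}$ either equals $\mu_j$ or is greedy for $q_{j+1}$, so $T^{\mu_{j+1}}q_{j+1}\ge T^{\mu_j}q_{j+1}$. Subtracting consecutive updates gives
\[
\|(q_{j+1}-q_{j+2})^+\|\le\rho_0\|(q_j-q_{j+1})^+\|.
\]
Hence $e_j=\|(Q^\star-q_j)^+\|$ always satisfies $e_{j+1}\le e_j+C\rho_0^j$. At actor times it satisfies $e_{j+1}\le\rho_0e_j$. Actor times have bounded gaps, so $e_j\to0$ geometrically.
\end{proof}

\begin{corollary}
For $\TA=m_A\Z$ and $\TC=m_C\Z$, convergence holds for all MDPs, rates, and initializations if and only if $m_C$ divides $m_A$.
\end{corollary}

The cases $m_A=m_C$, $m_C=1$, and $m_A=1$ correspond to periodic Q-learning, modified policy iteration, and Double DQN.

\subsection{Lag Interpretation}

We now identify the quantity that detects incompatibility. Let $a(t)$ and $c(t)$ be the last elements of $\TA$ and $\TC$ not exceeding $t$. A coordinate with rate $\eta$ and input $x:\Z\to\R$ has the steady response
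\[
(\F_\eta x)(t):=\sum_{j\ge1}\eta(1-\eta)^{j-1}x(t-j).
\]
If a successor's online value grows with unit slope, its critic target is the staircase $c(t)$. The response to this staircase lags behind the ramp by the $M$-periodic amount
\[
\ell_\eta(t):=t-(\F_\eta c)(t).
\]
The next lemma finds two rates whose responses, after a constant offset, tie for the actor but differ for the critic.

\begin{lemma}\label{lem:gap}
If the schedules are not compatible, then for every $\eta_0\in(0,1]$ there are $\eta_1,\eta_2\in(0,\eta_0]$ and $h\in\R$ such that $\Delta:=\ell_{\eta_1}-\ell_{\eta_2}+h$ satisfies
\[
J:=\frac1M\sum_{t=0}^{M-1}\Delta(c(t))\,\one\{\Delta(a(t))=0\}\ne0.
\]
\end{lemma}

\begin{proof}
Let $g(t)=t-c(t)$ and $f_\eta=\F_\eta g$, so that $\ell_\eta=1/\eta+f_\eta$. Write $t\sim t'$ if $g(t+\cdot)=g(t'+\cdot)$. A finite combination $\sum_iw_if_\eta(t_i)$ is a rational function of $\eta$. By expansion in powers of $1-\eta$ and periodicity of $g$, it vanishes identically if and only if $\sum_iw_ig(t_i+\cdot)=0$.

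For $a\in\TA$, let $I_a=\{0\le t<M:a(t)\sim a\}$ and
\[
J_a(\eta):=\sum_{t\in I_a}\bigl[f_\eta(c(t))-f_\eta(a)\bigr].
\]
Suppose every $J_a$ vanishes identically. Then $g(a+\cdot)$ is the average of the translates $g(c(t)+\cdot)$, $t\in I_a$. All translates have the same Euclidean norm over one period, so strict convexity gives $c(t)\sim a(t)$ for every $t$. In particular $g(a(t))=g(c(t))=0$, that is, $\TA\subset\TC$. If $\TA\ne\TC$, there are consecutive critic times $t_0<t_1$ with $t_0\in\TA$ and $t_1\notin\TA$. Then $t_0\sim t_1$, so $\TC$ is invariant under translation by $t_1-t_0$ and is an arithmetic progression. This contradicts incompatibility.

Thus some $J_a$ is nonzero. Choose $\eta_1\le\eta_0$ such that $J_a(\eta_1)\ne0$ and $f_{\eta_1}$ separates inequivalent times; only finitely many values are excluded. Choose $h$ so that $\Delta(a)=0$. As $\eta_2\to0$, the function $f_{\eta_2}$ tends to a constant. Hence, for small $\eta_2$, $\Delta$ vanishes exactly on the class of $a$, and $MJ=J_a(\eta_1)-J_a(\eta_2)\ne0$.
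\end{proof}

The appendix turns $J\ne0$ into a feedback loop with three stages. Repeated evaluation errors first convert a small fast oscillation into a slow wave of large amplitude. The tie in Lemma~\ref{lem:gap} then lets us advance different parts of that wave by different amounts, which steepens it. On a steep wave, the same tie produces a fast oscillation larger than the original one.

\section{Soft Targets: Convergence for All Gains}

Fix $\beta_A,\beta_C\in(0,1]$ and $\iota\in\{0,1\}$, and let
\begin{equation}\label{eq:soft}
Q_{k+1}^X=(1-\beta_X)Q_k^X+\beta_XQ_{k+\iota},\qquad X\in\{A,C\}.
\end{equation}
The targets are averaged after the online update when $\iota=1$ and before it when $\iota=0$. For $\Omega(p)=\tau\sum_up_u\log p_u$, the actor update reads
\[
\pi_{k+1}(u\mid s)\propto\pi_k(u\mid s)^{1-\beta_A}\exp\bigl(\beta_AQ_{k+\iota}(s,u)/\tau\bigr).
\]
This is the natural policy gradient step of~\cite{cen}, with the current critic in place of the exact policy value. Put
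\[
\lambda:=\min\{\eta_{\min},\beta_A,\beta_C\},\qquad\rho:=1-\lambda(1-\gamma)/3.
\]
We first record a comparison principle.

\begin{lemma}\label{lem:compare}
Let $G_1,G_2$ be diagonal with diagonal entries in $[\lambda,1]$, and let $i,j\in\{0,1\}$. If
\begin{align*}
p_{k+1}&\le(I-G_1)p_k+G_1\bigl(\gamma\|q_{k+i}^+\|+C\rho^k\bigr),\\
q_{k+1}&\le(I-G_2)q_k+G_2\bigl(\|p_{k+j}^+\|+C\rho^k\bigr),
\end{align*}
then $\|p_k^+\|+\|q_k^+\|=O(\rho^k)$.
\end{lemma}

\begin{proof}
Let $\kappa=1-(1-\gamma)/3$, so that $\kappa^2>\gamma$. For $g\in[\lambda,1]$ we have $1-g+g\kappa\le\rho$. By induction, a scalar recursion $x_{k+1}\le(1-g)x_k+gB\rho^k$ with $B\ge0$ gives $x_k\le\max\{x_0^+,B/\kappa\}\rho^k$. Let $\bar p_n=\max_{k\le n}\rho^{-k}\|p_k^+\|$, and define $\bar q_n$ likewise. Then $\bar p_n\le C+\gamma\bar q_n/\kappa$ and $\bar q_n\le C+\bar p_n/\kappa$, so both are bounded.
\end{proof}

Define $N_k^X:=Q_k^X+H^{-1}(Q_{k+1}^X-Q_k^X)$. By~\eqref{eq:online} and~\eqref{eq:soft},
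\begin{equation}\label{eq:commute}
Q_{k+1}^X=(I-H)Q_k^X+HN_k^X,\qquad N_{k+1}^X=(1-\beta_X)N_k^X+\beta_XU_{k+\iota}.
\end{equation}
These identities exchange the order of the online update and the target averaging. The next lemma compares $N^A$ with an average of Bellman images of the actor target.

\begin{lemma}\label{lem:key}
If $\beta_A\ne\beta_C$, there is a sequence with $Z_{k+1}=(1-\beta_C)Z_k+\beta_CTQ_k^A$ and
\[
\sgn(\beta_A-\beta_C)\,(N_k^A-Z_{k+\iota})\le C(1-\beta_A)^k.
\]
\end{lemma}

\begin{proof}
Let $Y_k=(\beta_AQ_k^C-\beta_CQ_k^A)/(\beta_A-\beta_C)$. The online table cancels in~\eqref{eq:soft}, leaving $Y_{k+1}=(1-\beta_C)Y_k+\beta_CQ_k^A$. Take $Z_0=TY_0$. Convexity gives $T^{\pi_k}Y_k\le TY_k\le Z_k$ for all $k$. Since $T^{\pi_k}$ is affine and $\pi_k$ is greedy for $Q_k^A$,
\begin{align*}
\beta_AU_k&=\beta_CTQ_k^A+(\beta_A-\beta_C)T^{\pi_k}Y_k\\
&=Z_{k+1}-(1-\beta_A)Z_k+(\beta_A-\beta_C)(T^{\pi_k}Y_k-Z_k).
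\end{align*}
By~\eqref{eq:commute}, the left side $n_k$ of the claimed inequality therefore satisfies $n_{k+1}\le(1-\beta_A)n_k$.
\end{proof}

\begin{theorem}\label{thm:soft}
For every MDP, regularizer, family of rates, pair of gains, ordering, and initialization, the recursion~\eqref{eq:online},~\eqref{eq:soft} satisfies
\[
\|Q_k-Q^\star\|+\|Q_k^A-Q^\star\|+\|Q_k^C-Q^\star\|=O(\rho^k).
\]
\end{theorem}

\begin{proof}
Let $p=Q-Q^\star$, and let $q$ stack $Q^A-Q^\star$ and $Q^C-Q^\star$. The upper bound in~\eqref{eq:sandwich} and Lemma~\ref{lem:compare} show that the positive parts of all three errors are $O(\rho^k)$. We next show that $\|(Q^\star-Q_k^A)^+\|=O(\rho^k)$.

Suppose $\beta_A<\beta_C$. Lemma~\ref{lem:key} and~\eqref{eq:commute} give
\[
Q_{k+1}^A\ge(I-H)Q_k^A+H(Z_{k+\iota}-C\rho^k).
\]
The claim follows from~\eqref{eq:onesided} and Lemma~\ref{lem:compare}, with $p=Q^\star-Z$ and $q=Q^\star-Q^A$.

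Suppose $\beta_A>\beta_C$. Put $q_k=Q_k^A-Q_k^C$ and $p_k=Z_{k+\iota}-N_k^C$. Then
\begin{align*}
q_{k+1}&=(I-H)q_k+H(N_k^A-N_k^C)\le(I-H)q_k+H(p_k+C\rho^k),\\
p_{k+1}&=(1-\beta_C)p_k+\beta_C(TQ_{k+\iota}^A-U_{k+\iota})\le(1-\beta_C)p_k+\beta_C\gamma\|q_{k+\iota}^+\|.
\end{align*}
Hence $\|(Q_k^A-Q_k^C)^+\|=O(\rho^k)$. This bound is immediate when $\beta_A=\beta_C$. In both cases~\eqref{eq:sandwich} gives $U_k\ge TQ_k^A-C\rho^k$, and the claim follows from Lemma~\ref{lem:compare} with $p=Q^\star-Q$ and $q=Q^\star-Q^A$.

Thus $\|Q_k^A-Q^\star\|=O(\rho^k)$. The identity $Q_{k+\iota}=Q_k^A+(Q_{k+1}^A-Q_k^A)/\beta_A$ transfers the bound to $Q_k$, and~\eqref{eq:soft} transfers it to $Q_k^C$.
\end{proof}

\section{Soft Targets Along a Single Trajectory}

Let a fixed behavior policy generate an irreducible chain $(s_k,u_k)$ on all state-action pairs, with stationary distribution $d$. Put $W_k=V^{\pi_k}_{Q_k^C}$. Update only the visited online coordinate,
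\[
Q_{k+1}(s_k,u_k)=Q_k(s_k,u_k)+\alpha_k\bigl[r(s_k,u_k,s_{k+1})+\gamma W_k(s_{k+1})-Q_k(s_k,u_k)\bigr],
\]
and apply~\eqref{eq:soft} with gains $b_A\alpha_k$ and $b_C\alpha_k$.

\begin{theorem}\label{thm:stochastic}
Let $b_A,b_C>0$ be arbitrary. Suppose that $\alpha_k>0$ is nonincreasing, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $\alpha_0\max\{1,b_A,b_C\}\le1$. Then all three tables converge to $Q^\star$ almost surely.
\end{theorem}

\begin{proof}
The triple $z_k=(Q_k,Q_k^A,Q_k^C)$ is bounded by the larger of $\|z_0\|$ and $(\|r\|+\|\Omega\|)/(1-\gamma)$, and its increments are $O(\alpha_k)$. Let $X_k=(s_k,u_k,s_{k+1})$. If $f(z,x)$ is Lipschitz in $z$, with stationary mean $\bar f(z)$, then
\begin{equation}\label{eq:average}
\sum_k\alpha_k\bigl(f(z_k,X_k)-\bar f(z_k)\bigr)\quad\text{converges almost surely.}
\end{equation}
This is the usual Poisson-equation argument~\cite{bmp}. The finite chain has a Poisson solution that is Lipschitz in $z$. It splits the series into a martingale with square-summable increments, a telescoping series, and terms of order $\alpha_k^2+\alpha_k-\alpha_{k+1}$.

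Although $W_k$ may be discontinuous in $z_k$, it obeys Lipschitz bounds:
\[
V_{Q^A}-\|(Q^A-Q^C)^+\|\le W\le V_{Q^C}.
\]
If $b_A\ne b_C$, put $\sigma=\sgn(b_A-b_C)$ and $Y=(b_AQ^C-b_CQ^A)/(b_A-b_C)$. As in Lemma~\ref{lem:key},
\[
\sigma\bigl[b_AW-b_CV_{Q^A}-(b_A-b_C)V_Y\bigr]\le0.
\]

Interpolate $z_k$ linearly at times $\sum_{j<k}\alpha_j$. Any sequence of translates of this path to times tending to infinity has a locally uniformly convergent subsequence. It suffices to show that each limit, a bounded Lipschitz path on $\R$, is identically $(Q^\star,Q^\star,Q^\star)$.

On such a limit, $\dot Q^X=b_X(Q-Q^X)$. Put $U=Q+D^{-1}\dot Q$. The sampled update is increasing in $W_k$, so~\eqref{eq:average} turns the bounds above into~\eqref{eq:sandwich} and
\begin{equation}\label{eq:limit}
\sigma\bigl[b_AU-b_CTQ^A-(b_A-b_C)TY\bigr]\le0
\end{equation}
almost everywhere. Let $K_A$, $K_C$, and $K_D$ denote coordinatewise convolution with exponential probability densities of rates $b_A$, $b_C$, and $d(s,u)$. These operators commute. Boundedness on $\R$ gives
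\[
Q=K_DU,\qquad Q^A=K_AQ,\qquad Q^C=K_CQ,\qquad Y=K_CQ^A.
\]
Jensen's inequality gives $TY\le K_CTQ^A$. Also $K_A[b_CI+(b_A-b_C)K_C]=b_AK_C$. Hence~\eqref{eq:limit} implies
\begin{equation}\label{eq:limitkey}
\sigma\,(K_AU-K_CTQ^A)\le0.
\end{equation}

If a bounded path satisfies $X\le KTX$, where $K$ is a product of these averages, then $X\le Q^\star$ by~\eqref{eq:onesided}. The same holds with both inequalities reversed. Since $Q^C\le K_CK_DTQ^C$, we get $Q^C\le Q^\star$, and then $U\le Q^\star$ and $Q^A\le Q^\star$.

If $b_A<b_C$, then~\eqref{eq:limitkey} gives $Q^A\ge K_DK_CTQ^A$. If $b_A>b_C$, it gives
\[
Q^A-Q^C\le K_DK_C(TQ^A-U)\le\gamma\sup_t\|(Q^A-Q^C)^+(t)\|,
\]
so $Q^A\le Q^C$. For $b_A=b_C$ the two paths are equal. In these last two cases $U\ge TQ^A$, so $Q^A\ge K_DK_ATQ^A$. In every case $Q^A\ge Q^\star$. Thus $Q^A\equiv Q^\star$, and the differential equations give $Q\equiv Q^C\equiv Q^\star$.
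\end{proof}

\section{Conclusion}

When selection and evaluation use separate targets, periodic copying and soft averaging have different convergence theories, already for tables. Periodic schedules converge on all MDPs exactly when they are compatible, whereas all pairs of soft gains converge.

The counterexamples are worst-case constructions for the deterministic recursion. They use large MDPs, unequal rates, and discounts near one, and we do not estimate the smallest discount at which a given schedule fails. Our results do not cover function approximation, changing behavior policies, or general pairs with one soft and one hard target.

\appendix
\section{Argument for Theorem~\ref{thm:hard}(ii)}\label{app}

Fix incompatible schedules, $\eta_0$, and the data $\eta_1,\eta_2,h,\Delta,J$ of Lemma~\ref{lem:gap}. Every rate below is at most $\eta_0$.

\subsection{Signals, Gates, and Closed Loops}

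Let $N$ be a multiple of $M$. A \emph{signal} is an $N$-periodic function $x:\Z\to\R$. Put $(Ex)(t)=x(c(t))$ and $\hat x(\theta)=N^{-1}\sum_{t=0}^{N-1}x(t)e^{-i\theta t}$. A \emph{shift} always means a translation by a multiple of $M$. Let $\Sigma_h$ be the convex combination of two adjacent shifts with mean advance $h$. Shifts commute with $E$ and $\F_\eta$.

A \emph{gate} models a state with two actions. It takes two input signals and filters each at its own rate, obtaining $y_1$ and $y_2$. We require $y_1\ne y_2$ at every actor time. Its output at $t$ is $y_i(c(t))$, where $i$ maximizes $y_i(a(t))$. Ties can always be removed by adding an arbitrarily small constant to one input.

Call a set of signals \emph{invariant} if it contains $0$ and is closed under adding constants, convex combinations, shifts, and gates. Let $\Rch(x)$ be the smallest invariant set containing $x$. Then $\Rch(\lambda x)=\lambda\Rch(x)$ for $\lambda>0$. Taking a very negative second input shows that $E\F_\eta x\in\Rch(x)$. Gates are continuous near inputs without ties, so the closure of an invariant set is invariant.

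\begin{lemma}\label{lem:realize}
If a nonconstant signal satisfies $2x\in\Rch(x)$, then Theorem~\ref{thm:hard}(ii) holds.
\end{lemma}

\begin{proof}
By a \emph{mixture} of signals we mean a constant plus a nonnegative combination of their shifts with total weight at most one. The hypothesis gives gate outputs $g_1,\ldots,g_n$ such that, with $g_0=x$, both inputs of gate $i$ are mixtures of $g_0,\ldots,g_{i-1}$, and $2x$ is a mixture of $g_0,\ldots,g_n$.

Take $\gamma<1$ with $\gamma^n\ge1/2$, and multiply both inputs of gate $i$ by $\gamma^i$. Its output becomes $\tilde g_i=\gamma^ig_i$, and each input becomes $\gamma$ times a mixture of $\tilde g_0,\ldots,\tilde g_{i-1}$. Moreover, $x$ is a mixture of $\tilde g_0,\ldots,\tilde g_n$ with weight at most $1/2$ on shifts of $x$. Repeated substitution expresses $x$ as a mixture of $\tilde g_1,\ldots,\tilde g_n$ alone. Thus every input is $\gamma$ times a mixture of these outputs.

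Create a state $(i,j)$ for each gate $i$ and each $j$ modulo $N/M$. It represents gate $i$ advanced by $jM$. For its two actions, use the constants in the inputs as rewards, the mixture weights as transition probabilities, and the rates of the gate. Send unused probability to an absorbing state with one action of reward zero. All remaining actions lead to that state and have very negative rewards. For $\Omega=0$, the filtered inputs form a periodic solution of~\eqref{eq:online}. It is nonconstant because $x$ is, and every selected action leads by some margin $\mu>0$.

Suppose all three tables start within $\mu/4$ of this solution. The selected actions then agree, and the error obeys a linear recursion. Its norm does not increase, and it contracts by $1-\eta_{\min}(1-\gamma)$ every $M+1$ steps. So the orbit is attracting. If it selected only optimal actions, the same estimate would apply to $Q_k-Q^\star$ and force the orbit to be constant.

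For general $\Omega$, multiply all rewards by a large $\Lambda$. Fix $\mu'\le\mu/4$ smaller than a quarter of the oscillation of some coordinate of the orbit. Consider the tube of radius $\Lambda\mu'$ around the scaled orbit. In this tube a greedy policy gives mass at most $4\|\Omega\|/(\Lambda\mu)$ to nonleading actions. Regularization therefore changes $U_k$ by at most a constant $C$ independent of $\Lambda$. The tube is invariant once $(1-\gamma)\Lambda\mu'\ge C$, and no trajectory in it converges.
\end{proof}

The next lemma removes the need to reproduce a signal exactly.

\begin{lemma}\label{lem:close}
Let $\mathcal U$ be open and let $\mathcal U'\subset\mathcal U$ be nonempty and compact. Suppose that $\Rch(x)$ meets $2\mathcal U'$ for every $x\in\mathcal U$. Then $2x\in\Rch(x)$ for some $x\in\mathcal U$.
\end{lemma}

\begin{proof}
By compactness and Zorn's lemma, there is a minimal closed invariant cone $\mathcal K$ meeting $\mathcal U'$. Choose $x\in\mathcal U$ in the relative interior of $\mathcal K$. The set
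\[
\mathcal K':=\{y:\lambda y\in\overline{\Rch(x)}\text{ for every }\lambda>0\}
\]
is a closed invariant cone contained in $\mathcal K$. Iterating the hypothesis gives $2^ny_n\in\Rch(x)$ with $y_n\in\mathcal U'$. Any limit point of $y_n$ lies in $\mathcal K'\cap\mathcal U'$. Minimality yields $\mathcal K'=\mathcal K$, and hence $\overline{\Rch(x)}=\mathcal K$. A finite-dimensional convex set contains the relative interior of its closure, so $2x\in\Rch(x)$.
\end{proof}

It remains to prove the following statement.

\begin{proposition}\label{prop:amplify}
There are $\nu\in(0,1/5]$, a multiple $L$ of $M$, and a multiple $N$ of $L$ such that Lemma~\ref{lem:close} applies to
\begin{align*}
\mathcal U&=\{x:\|x\|<2,\ |\hat x(2\pi/L)|>\nu/2,\ |\hat x(2\pi/N)|>\nu/2\},\\
\mathcal U'&=\{x:\|x\|\le1,\ |\hat x(2\pi/L)|\ge\nu,\ |\hat x(2\pi/N)|\ge\nu\}.
\end{align*}
\end{proposition}

Since $\mathcal U$ contains no constant signal, this proposition and the two lemmas prove the theorem.

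\subsection{Three Building Blocks}

The first block extracts a sinusoid and controls its slope.

\begin{lemma}\label{lem:wave}
Let $\|x\|\le2$, and let $0<\theta\le\min\{\eta_0,1/M\}$ be a multiple of $2\pi/N$. There is a signal $y$, depending continuously on a phase $\varphi\in\R$, such that $Ey\in\Rch(x)$ and
\begin{align*}
y(t)&=\tfrac12|\hat x(\theta)|\cos(\theta t-\varphi)+O(\theta),\\
y(t+1)-y(t)&=-\tfrac\theta2|\hat x(\theta)|\sin(\theta t-\varphi)+O(\theta^2).
\end{align*}
The constants depend only on $M$.
\end{lemma}

\begin{proof}
Average the shifts $x(t+jM)$, $0\le j<N/M$, with weights proportional to $1+\cos(\theta jM+\psi)$, and subtract $\hat x(0)$. The result is
\[
x_1(t)=f_0(t)+\operatorname{Re}\bigl[e^{i(\theta t-\psi)}f_1(t)\bigr],
\]
where $f_0,f_1$ are bounded and $M$-periodic, with means $0$ and $\hat x(\theta)$. The multiplier of $\F_\theta$ at frequency $\omega$ is $\theta/(e^{i\omega}-1+\theta)$. It equals $(1+i)^{-1}+O(\theta)$ at $\omega=\theta$, and it is $O(\theta)$ on the components coming from the nonconstant parts of $f_0,f_1$.

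Put $y_1=\F_\theta x_1$ and $y=\F_\theta Ey_1$. Up to $O(\theta)$, both $y_1$ and $Ey_1$ equal $\operatorname{Re}[\hat x(\theta)e^{i(\theta t-\psi)}/(1+i)]$, and $y$ is the same expression with $(1+i)^2$. Finally use $y(t+1)-y(t)=\theta(Ey_1-y)(t)$ and choose $\psi$.
\end{proof}

The second block is a gate whose mean output is below the value of a constant action.

\begin{lemma}\label{lem:loss}
Fix $\nu>0$ and put $\nu_1=\nu/50$. For every sufficiently large multiple $L$ of $M$, there is $\mu\in(0,\nu_1/2]$, independent of $N$, with the following property. Each $x\in\mathcal U$ admits an $L$-periodic $b\in\Rch(x)$ such that $\|b\|\le\nu_1/2$ and $|\F_{2\pi/L}b|\ge\mu$ on $\TA$. Moreover, the gate with inputs $0$ and $b$, at rate $2\pi/L$, has mean output at most $-\mu$.
\end{lemma}

\begin{proof}
Put $\theta=2\pi/L$. Averaging over translations by multiples of $L$ reduces the problem to the compact set of $L$-periodic signals with $\|x\|\le2$ and $|\hat x(\theta)|\ge\nu/2$. A finite construction without ties persists under small changes of $x$, and $b$ can be scaled down. It therefore suffices to find, for each such $x$, a gate with first input $0$ and negative mean output.

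Take $y$ from Lemma~\ref{lem:wave} and put $z=\F_\theta Ey$. With $B=|\hat x(\theta)|/(2\sqrt2)$ and $v(t)=\theta t-\varphi-\pi/4$,
\[
z=B\cos v+O(\theta),\qquad e:=Ey-z=-B\sin v+O(\theta).
\]
Choose consecutive critic times $t_0<t_1$ such that $[t_0,t_1)$ contains an actor time. By continuity in $\varphi$, for large $L$ we can arrange $e(t_0)=0$ and $|v(t_0)|\le1/10$. Then $y$ is strictly decreasing on the window $|\theta(t-t_0)|\le1/2$ and within distance $M$ of it. The identities
\[
e(t+1)=(1-\theta)e(t)+Ey(t+1)-Ey(t),\qquad z(t+1)-z(t)=\theta e(t)
\]
show that, in this window, $z$ increases strictly until $t_0$, is constant on $[t_0,t_1]$, and then decreases strictly. Outside the window and its $L$-translates, $z\le B\cos(0.4)+O(\theta)<z(t_0)$. Thus $z$ is maximal exactly on $[t_0,t_1]+L\Z$.

Now \emph{clip} $z$: add a constant to its input so that its maximum is a small $\varepsilon>0$, and compare it with $0$ in a gate. The second action is selected exactly when $a(t)$ is a maximizer of $z$. If $c(t)$ is not a maximizer for some such $t$, the mean output is negative for small $\varepsilon$, and we are done.

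Otherwise the output is $\varepsilon$ times the indicator of $[a_1,a_2)+L\Z$, for actor times $a_1<a_2<a_1+L$. Its image under $\F_\theta$ is maximal exactly on $a_2+L\Z$. Clip this image. Either the mean output is negative, or $c(t)=a_2$ until the next actor time. In the second case, filtering the output moves the unique maximum to that next actor time, and we repeat. If the process did not stop within one period of the schedules, we would have $c(t)=a(t)$ for all $t$. This is impossible because $\TA\ne\TC$.
\end{proof}

The third block uses the tie from Lemma~\ref{lem:gap}. For $s\in\R$ and $\chi\in[0,1]$, define
\[
\Phi_t(s,\chi):=s\Bigl[c(t)-t-\ell_{\eta_1}(c(t))+\Delta(c(t))\bigl(\one\{s\Delta(a(t))>0\}+\chi\one\{\Delta(a(t))=0\}\bigr)\Bigr].
\]
This function is $M$-periodic in $t$, continuous in $(s,\chi)$, and affine in $\chi$. There are constants $C_0>0$ and $v_\pm$ with
\begin{equation}\label{eq:speed}
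|\Phi_t(s,\chi)|\le C_0|s|,\qquad
\frac1M\sum_{t=0}^{M-1}\Phi_t(s,\chi)=s(v_\pm+J\chi)\quad\text{if }\pm s\ge0.
\end{equation}
Fix $\lambda_0>0$ such that $e^{\lambda_0}(1-\eta_i)<1$ for $i=1,2$.

\begin{lemma}\label{lem:local}
Suppose that $\|f\|\le\delta$ and that, at a given time $t$,
\[
|y(t')-y(t)-s(t'-t)|\le\zeta e^{\lambda_0|t'-t|}\qquad\text{for all }t'.
\]
A gate with inputs $Ey$ and $\Sigma_hEy+f$, at rates $\eta_1$ and $\eta_2$, has output
\[
y(t)+\Phi_t(s,\chi)+O(\zeta+\delta)
\]
at time $t$, where $\chi\in\{0,1\}$ indicates selection of the second action. If $\Delta(a(t))=0$ and $|\F_{\eta_2}f(a(t))|>C\zeta$, then $\chi=\one\{\F_{\eta_2}f(a(t))>0\}$. The constants depend only on the fixed data.
\end{lemma}

\begin{proof}
For $t-M\le t'\le t$, the first filtered input is $y(t)+s(t'-t-\ell_{\eta_1}(t'))+O(\zeta)$. The second exceeds it by $s\Delta(t')+\F_{\eta_2}f(t')+O(\zeta)$. Evaluate these expressions at $a(t)$ and $c(t)$. When $\Delta(a(t))\ne0$, the selection follows the sign of $s\Delta(a(t))$ unless $|s|\le C(\zeta+\delta)$. In that case either selection gives the stated output.
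\end{proof}

\subsection{Proof of Proposition~\ref{prop:amplify}}

Put
\[
I_0:=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\cos\varphi\,\cos v\;\one\{\cos\varphi+\cos v>1\}\,d\varphi\,dv,
\qquad\nu:=\min\Bigl\{\frac15,\frac{|J|I_0}{9C_0}\Bigr\}.
\]
Both cosines are positive where the indicator is nonzero, so $\nu>0$. Fix $L$ large enough for Lemma~\ref{lem:loss} and for~\eqref{eq:coefficient} below. Both requirements depend only on the fixed data. We let $N\to\infty$ through multiples of $L$, and all estimates are uniform in $x\in\mathcal U$.

Let $\G$ be the set of continuous functions $G$ on $\R/\Z$ such that
\[
\sup_{x\in\mathcal U}\ \inf_{z\in\Rch(x)}\|z-NG(\cdot/N)\|=o(N).
\]
This set contains $0$, is convex and uniformly closed, and is invariant under translations and addition of constants. It is also closed under pointwise maxima: feed two approximating signals into a gate with fixed rates.

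\paragraph{Step 1: $\G$ contains a $C^2$-neighborhood of zero.}
Apply Lemma~\ref{lem:wave} at frequency $2\pi/N$, and compare the result with $0$ in a gate with fixed rates. For large $N$ this gives $z_0\in\Rch(x)$ with $-\nu_1/2\le z_0\le2$ and
\[
z_0\ge\nu_1\ \text{ where }\cos(2\pi t/N)\ge0.1,\qquad
z_0=0\ \text{ where }\cos(2\pi t/N)\le-0.1.
\]
Take $b,\mu$ from Lemma~\ref{lem:loss}, and fix a rate $\eta'\le\mu/(8L\nu_1)$. Let $z_{n+1}$ be the output of the gate with inputs $z_n$ and $b+m_n$, at rates $\eta'$ and $2\pi/L$. Define an $L$-periodic reference sequence $z_n^\circ$ by the same recursion from $z_0^\circ=0$. Choose $m_n$ within $\mu/8$ of the mean of $z_n^\circ$, avoiding ties, with $m_0\le0$.

Inductively, $z_n^\circ$ has oscillation at most $\nu_1$. Indeed, this bound implies that $\F_{\eta'}z_n^\circ$ is within $L\eta'\nu_1$ of its mean, so $\|\F_{\eta'}z_n^\circ-m_n\|\le\mu/4$. The reference gate thus makes the same selections as the gate of Lemma~\ref{lem:loss}, with margin at least $\mu/2$. Consequently
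\[
\|z_{n+1}^\circ-m_n\|\le\nu_1/2,\qquad m_{n+1}\le m_n-\mu/2.
\]
Also $m_n-\nu_1\le z_n\le2$ by induction.

Both $e_n=|z_n-z_n^\circ|$ and $e_n=(\nu_1-z_n)^+$ satisfy
\begin{equation}\label{eq:spread}
e_{n+1}(t)\le\F_{\eta'}e_n(c(t))+C\,\F_{\eta'}e_n(a(t)).
\end{equation}
For the first choice, different selections require $\F_{\eta'}e_n(a(t))\ge\mu/2$ and add an error of at most $\nu_1$. For the second, selecting $b+m_n$ requires $\F_{\eta'}e_n(a(t))\ge\nu_1/2-m_n$, and then $e_{n+1}(t)\le3(\nu_1/2-m_n)$.

Fix $\lambda'>0$ with $e^{\lambda'}(1-\eta')<1$. If $e_0=0$ on $[t_0,t_1]$, then~\eqref{eq:spread} gives $e_n(t)\le C^{n+1}e^{-\lambda'(t-t_0)}$ for all $t\le t_1$. Take $n=\lfloor\varepsilon N\rfloor$ with $\varepsilon>0$ small and fixed. Up to $o(1)$, the signal $z_n/|m_n|$ then lies in $[-1,0]$, equals $0$ where $\cos(2\pi t/N)\ge0.2$, and equals $-1$ where $\cos(2\pi t/N)\le-0.2$. Its Fourier coefficient at $2\pi/N$ has modulus at least $1/4$ for large $N$. Since $|m_n|\ge n\mu/2$, Lemma~\ref{lem:wave} shows that $r_0\cos(2\pi\xi)\in\G$ for some $r_0>0$.

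Now let $G$ have sufficiently small $C^2$ norm. For each $\xi_0$, the sinusoid
\[
G(\xi_0)+\frac{G'(\xi_0)}{2\pi}\sin2\pi(\xi-\xi_0)-\frac{r_0}2\bigl(1-\cos2\pi(\xi-\xi_0)\bigr)
\]
belongs to $\G$. By Taylor's theorem it lies below $G$, with equality at $\xi_0$. Hence $G$ is a uniform limit of finite maxima of members of $\G$.

\paragraph{Step 2: $\G$ contains a uniform neighborhood of zero.}
Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
\[
\xi_+=-(v_++J/2)\tau,\qquad\xi_-=\tfrac14-(v_-+J/2)\tau,\qquad w=w_0-|J|\tau/4.
\]
Choose $w_0>0$ so small that the intervals $[\xi_\pm-w,\xi_\pm+w]$ stay within $1/20$ of $0$ and $1/4$, respectively, while $\tau\ge0$ and $w>0$. Define
\[
G_\tau(\xi):=r_1\Bigl[\Psi\Bigl(\frac{\xi-\xi_+}{w}\Bigr)-\Psi\Bigl(\frac{\xi-\xi_-}{w}\Bigr)\Bigr]
\]
on $[-1/4,3/4]$, and extend it periodically. By Step 1, we can fix $r_1>0$ with $G_0\in\G$. We claim that $G_{\tau_1}\in\G$ for every $0<\tau_1<4w_0/|J|$.

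Choose $\chi_\tau(\xi)\in[0,1]$, jointly smooth for $0\le\tau\le\tau_1$, that equals $\frac12+\sgn(J)(\xi-\xi_\pm)/(4w)$ on the two intervals. Differentiation gives
\begin{equation}\label{eq:transport}
\partial_\tau G_\tau=(v_\pm+J\chi_\tau)G_\tau'\qquad\text{where }\pm G_\tau'\ge0.
\end{equation}
By Step 1, there is $\kappa>0$ such that $\kappa\chi_\tau\in\G$ for all these $\tau$. This family is compact, so there are $B_\tau\in\Rch(x)$ with $B_\tau=N\kappa\chi_\tau(\cdot/N)+o(N)$ uniformly in $\tau$.

We also need a smoothing operator. Put $\eta=N^{-1/4}$, $q=1-\eta$, and
\[
\Gamma z(t):=(1-q^M)\sum_{i\ge0}q^{Mi}z(t+Mi).
\]
The weight of $\Gamma\F_\eta$ at lag $j\in\Z$ is proportional to $q^{j+2M\max\{0,\lceil(1-j)/M\rceil\}}$. Compose $\Gamma\F_\eta$ with a suitable $\Sigma_{h'}$ to make its mean lag zero, and call the result $S$. Its kernel has variance $O(\eta^{-2})$, and neighboring weights have ratio $e^{O(\eta)}$. Thus, for $z\ge0$,
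\begin{equation}\label{eq:harnack}
|Sz(t')-Sz(t)|\le\bigl(e^{C\eta|t'-t|}-1\bigr)Sz(t).
\end{equation}
Also $ESz\in\Rch(z)$ for every signal $z$.

Fix $\delta\in(0,1)$, and put $\omega=\delta/(\kappa N)$ and $X_n=NG_{n/N}(\cdot/N)$. Start with $x_0\in\Rch(x)$ such that $x_0=X_0+o(N)$. Given $x_n$, let $\tau=n/N$ and consider the gates of Lemma~\ref{lem:local} with
\[
y=(1-\omega)Sx_n,\qquad f=\omega B_\tau-\delta\vartheta.
\]
Both inputs belong to $\Rch(x)$. Choose one threshold $\vartheta$ without ties from each interval $(i/N,(i+1)/N)$, $0\le i<N$. Let $x_{n+1}$ be the average of these $N$ outputs.

We prove by induction, for $n\le\tau_1N$, that
\begin{equation}\label{eq:induction}
x_n=X_n+p_n+e_n,\qquad\|p_n\|\le C,\qquad\|Sp_n\|=o(1),\qquad
\|e_{n+1}\|\le\|e_n\|+C\delta+o(1).
\end{equation}
Here $C$ is independent of $\delta$, and the $o(1)$ terms are uniform in $n$ for fixed $\delta$. Define $p_0=0$ and
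\[
p_{n+1}(t):=\Phi_t\bigl(G_\tau'(t/N),\chi_\tau(t/N)\bigr)-\partial_\tau G_\tau(t/N).
\]
With the argument $t/N$ frozen, this has zero mean over $t$ modulo $M$, by~\eqref{eq:speed} and~\eqref{eq:transport}. It is uniformly continuous in that argument. The kernel of $S$ has width $o(N)$ and gives mass $1/M+O(\eta)$ to each residue class. This proves both assertions about $p_n$.

For the last assertion, fix $t$ and let $b_t=\|e_n\|-|Se_n(t)|\ge0$. Apply~\eqref{eq:harnack} to whichever of $\|e_n\|\pm e_n$ has smoothed value $b_t$ at $t$. Since $SX_n=X_n+o(1)$ and $Sp_n=o(1)$, the hypothesis of Lemma~\ref{lem:local} holds with
\[
s=G_\tau'(t/N),\qquad\zeta=C\eta b_t+o(1),\qquad\|f\|\le2\delta.
\]
Moreover, $\F_{\eta_2}f(a(t))=\delta(\chi_\tau(t/N)-\vartheta)+o(1)$. When $\Delta(a(t))=0$, the fraction of gates selecting the second action is therefore $\chi_\tau(t/N)+O(\zeta/\delta)+o(1)$. At other times $\Phi_t$ does not depend on $\chi$. Using $\omega X_n=O(\delta)$ and $X_{n+1}=X_n+\partial_\tau G_\tau(\cdot/N)+o(1)$, we obtain
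\[
|e_{n+1}(t)|\le|Se_n(t)|+\frac{C\eta}{\delta}\,b_t+C\delta+o(1).
\]
For large $N$ we have $C\eta/\delta\le1$, so the first two terms total at most $\|e_n\|$. This proves~\eqref{eq:induction}. After $\lfloor\tau_1N\rfloor$ steps the error is at most $C\delta N+o(N)$. As $\delta$ is arbitrary, $G_{\tau_1}\in\G$.

We now have plateaus of fixed height $r_1$ with arbitrarily short edges. Average two translates whose plateaus meet only at $0$, and subtract $r_1$. The result is $B\in\G$ with $B(0)=0$, $B\le0$, and $B\le-r_1/2$ outside an arbitrarily small neighborhood of $0$. If $G$ is continuous with oscillation at most $r_1/2$, then $\sup_{\xi_0}[G(\xi_0)+B(\cdot-\xi_0)]$ belongs to $\G$ and tends uniformly to $G$ as the neighborhood shrinks. Hence $\G$ contains every such $G$.

\paragraph{Step 3: regenerating the fast oscillation.}
For every integer $K\ge1$, Step 2 gives $(r_1/4)\sin(2\pi K\xi)\in\G$. Put $v(t)=2\pi Kt/N$ and $\theta=2\pi/L$. Lemma~\ref{lem:wave}, applied after normalization, gives a signal $y$ with $2Ey\in\Rch(x)$ and
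\[
y(t+1)-y(t)=\sigma\cos v(t)+o(1),
\]
where $\sigma$ is a fixed positive multiple of $K$.

Scale down the waves at frequencies $\theta$ and $2\pi K/N$ to amplitude $\nu/4$, average them, and subtract a constant. This gives $f$ with $2f\in\Rch(x)$ such that both $f$ and $\F_{\eta_2}f$ equal
\[
\frac\nu{16}\bigl(\cos\theta t+\cos v(t)-1\bigr)+O(1/L)+o(1).
\]
In this step the constants in $O(\cdot)$ are independent of $K$ and $L$, and $o(1)$ refers to $N\to\infty$ with both fixed. The two inputs in Lemma~\ref{lem:local} belong to $\Rch(x)$, and $\zeta=o(1)$. After removing ties, the gate output is
\[
y(t)+\Phi_t\bigl(\sigma\cos v(t),\chi(t)\bigr)+O(1).
\]
At times with $\Delta(a(t))=0$, we have $\chi(t)=\one\{\cos\theta t+\cos v(t)>1\}$ unless $|\cos\theta t+\cos v(t)-1|\le C/L$.

Average this output over translations by multiples of $L$. The averaged $y$ is $L$-periodic with increments $o(1)$, so it is constant up to $o(1)$. Subtract that constant, and call the resulting $L$-periodic signal $g\in\Rch(x)$. Then $\|g\|\le C_0\sigma+O(1)$.

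For each residue of $t$ modulo $L$, the phase $v(t)$ becomes uniformly distributed as $N\to\infty$. The part of $\Phi_t$ not involving $\chi$ averages to an $M$-periodic function, which is orthogonal to $\cos\theta t$. The exceptional phases have measure $O(L^{-1/2})$. The remaining part gives a Riemann sum for $\sigma JI_0$. Therefore, if $L$ is large enough, independently of $K$, then for large $N$
\begin{equation}\label{eq:coefficient}
|\hat g(\theta)|\ge\tfrac34\sigma|J|I_0-O(1).
\end{equation}

Choose $K$, and then $N$, sufficiently large. The signal $g_1=g/(2C_0\sigma)$ satisfies
\[
2g_1\in\Rch(x),\qquad\|g_1\|\le1,\qquad|\hat g_1(\theta)|\ge\frac{|J|I_0}{4C_0},\qquad\hat g_1(2\pi/N)=0.
\]
Step 1 also provides $g_2=\cos(2\pi t/N)+o(1)$ with $\|g_2\|\le1$ and $2g_2\in\Rch(x)$. By the choice of $\nu$, the signal $(g_1+g_2)/2$ belongs to $\mathcal U'$, and its double belongs to $\Rch(x)$. Finally, $\mathcal U'$ is nonempty because it contains $\frac12\cos\theta t+\frac12\cos(2\pi t/N)$. This proves Proposition~\ref{prop:amplify} and Theorem~\ref{thm:hard}(ii). \qed

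\end{document}
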